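# Data-driven safety certificates whose sample size does not depend on the barrier class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the probability that a stochastic system with known dynamics leaves a safe set within $K$ steps, using $N$ independent samples of its unknown noise. Existing barrier-function guarantees require $N$ to grow with the complexity of the barrier class. We remove this dependence for all Borel dynamics, additive or not, and every initial set fixed in advance. The barrier inequalities need only hold on average over the samples. In particular, if $K$ divides $N$, every non-trivial safety bound of the scenario program of Mathiesen et al. can be replaced, at the same confidence $1-\beta$, by the strictly larger value $\beta^{K/N}$. This value cannot be improved. For systems with finitely many modes and initial states, we also certify controllers computed backwards in time from the same data. With $A$ modes and $J$ initial states, the worst-case number of samples needed to certify a risk $p$ up to a factor $1+\delta$ is
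$$\Theta\Big(\frac{K}{\delta^2p}\Big(\log\frac J\beta+K\log A\Big)\Big),$$
for both verification and synthesis, whenever $K\ge2$, $p\le1/4$, $\delta\le1$ and $\beta\le1/8$.

## 1 Introduction

A vehicle in gusty wind and a robot on uneven ground often have well-understood dynamics, while their disturbances are known only through measurements. A safety guarantee for such a system is a statistical statement, and data limit how strong it can be. This raises the question addressed here: how many noise samples does a formal safety certificate require?

We measure safety by the probability of staying in a given set for $K$ steps. One family of methods builds a finite abstraction together with a confidence set for the noise law or the transition probabilities [5, 6]. Another uses stochastic barrier functions, which bound the exit probability through a supermartingale inequality [7]. Piecewise constant and time-varying barriers have been developed for known noise laws [8, 9].

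For unknown additive noise, Mathiesen, Romao, Calvert, Laurenti and Abate [1] replace the expectation in the barrier condition by a tightened chance constraint, to which they apply the scenario theorem [10]. Their method improves the dependence on the confidence in earlier sample-average methods [4]. It has two costs. The sample size grows linearly in the number $d$ of decision variables, and the barrier inequality must hold at every sample.

Wu, Wagner, Ong and Xue [2] later treated non-additive dynamics. Their $K$-step guarantee $(1-\epsilon)^K$ also constrains a barrier with $d$ parameters at every sample, and it uses $N\ge(2/\epsilon)(\log(1/\beta)+d)$ samples. Their guarantee for sample averages covers one step, and they leave the multi-step case open. The infinite-horizon result in [3] has the same dependence on $d$.

These works show that the computed barrier remains valid under the true noise law. We show that this step is unnecessary. A barrier fitted to the data bounds the risk of a system driven by resampled data, and that risk can be compared directly with the true one. Our contributions are the following.

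- **Verification.** We give a confidence bound that holds for all barriers simultaneously and has no complexity term (Theorem 1). It allows Borel dynamics, uncertain parameters and any fixed initial set. It strictly improves the guarantee of [1] when $K$ divides $N$ (Corollary 1), and it supplies the multi-step guarantee left open in [2].
- **Synthesis.** For finitely many modes and initial states, we certify any feedback policy computed backwards in time from separate batches of samples (Theorem 2). There is no restriction on the policy class. Both synthesis and non-additive noise are listed as open directions in [1].
- **Optimality.** In the same finite setting, and for the parameter ranges in the abstract, we determine the worst-case sample complexity up to absolute constants (Theorem 3). It is linear in the horizon for one mode and quadratic for two or more.
- **Computation.** For Lipschitz dynamics with finitely many modes and a compact safe set, a piecewise constant barrier attains the verification bound, up to a margin on the safe set. Here $J$ counts the cells that meet the initial set (Corollary 2).

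Several ingredients are classical. Theorem 1 combines Hoeffding's treatment of U-statistics [11] with the observation that a one-sided bound on an optimal value needs concentration only at a true optimiser [12, 13]. Sample sizes independent of the state space appear in sparse sampling [14], where they are exponential in the horizon. Reusing noise samples across policies is the idea of PEGASUS [15], whose guarantees depend on the policy class. Independence between time steps is standard in the analysis of finite-horizon Markov decision processes [16], and the exponential moment in Lemma 2 has the form used by Catoni [17]. The lower bound uses the second-moment method for mixtures [18]. The main step that we have not seen elsewhere is the backward Hölder induction in Lemma 2.

Section 2 states the problem and Section 3 collects preliminaries. Section 4 defines the barriers. Sections 5–7 contain the three theorems, Section 8 gives the piecewise constant construction, and Section 9 gives examples. Auxiliary proofs are in the appendix.

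## 2 Problem formulation

### 2.1 Notation

Logarithms are natural. The confidence level is $1-\beta$ with $\beta\in(0,1)$, and $L=\log(1/\beta)$. We write
$$\mathrm{kl}(s,q)=s\log\frac sq+(1-s)\log\frac{1-s}{1-q},$$
with the usual conventions at $0$ and $1$. Sets, dynamics and policies are Borel measurable.

### 2.2 Problem formulation

Consider the system
$$x(k+1)=f(x(k),a(k),\eta(k)),\qquad k=0,\dots,K-1. \tag{1}$$
The state lies in $\mathbb R^n$, the map $f$ is known, and the *mode* $a(k)$ lies in a set $\mathcal A$. The noise vectors $\eta(k)$ are independent with a common unknown law $P$. We are given $N\ge K$ independent samples from $P$. The safe set $X_s$ and the non-empty initial set $X_0\subseteq X_s$ are fixed before the samples are seen. We put $X_u=\mathbb R^n\setminus X_s$.

A mode can represent an uncertain parameter or a control input. The system in [1] has one mode and additive noise, $f(x,a,w)=f_0(x)+w$, with $f_0$ Lipschitz. Its uncertain piecewise affine relaxation has $\mathcal A=[0,1]$.

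A *policy* $\pi$ chooses $a(k)$ as a function of $x(0),\eta(0),\dots,\eta(k-1)$. A *feedback policy* has the form $a(k)=\pi_k(x(k))$.

**Definition 1 (Risk).** Let $h^\pi_x(w_0,\dots,w_{K-1})$ be $1$ if the trajectory from $x$ under $\pi$ and these noise values visits $X_u$ by time $K$, and $0$ otherwise. Set
$$r^\pi(x)=\int h_x^\pi\,dP^K,\qquad r(\pi)=\sup_{x\in X_0}r^\pi(x),\qquad \overline r=\sup_\pi r(\pi),\qquad \underline r=\inf_\pi r(\pi).$$
The probabilistic safety is $\zeta=1-\overline r$.

Our first goal is that of [1]: a lower confidence bound on $\zeta$. The bound $0$ is always valid, so a notion of sample complexity also needs a tightness requirement.

**Problem 1.** Given $p,\delta,\beta$, design a procedure that reads the samples and either accepts or declines. For every noise law, it must meet the following requirements.

- **Verification.** If $\overline r\le p$, it accepts with probability at least $1-\beta$. If $\overline r>(1+\delta)p$, it accepts with probability at most $\beta$.
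- **Synthesis.** On accepting, it returns a policy $\pi$. If $\underline r\le p$, it accepts with probability at least $1-\beta$. The probability that it accepts and $r(\pi)>(1+\delta)p$ is at most $\beta$.

**Approach.** We assign a separate batch of samples to each time step. In verification, the worst initial state and policy depend on $P$ but not on the data, so a scalar concentration inequality gives validity. Tightness and synthesis involve policies that do depend on the data. We show that, when computed backwards in time, such policies cost no more than a choice among the open-loop mode sequences.

## 3 Preliminaries

### 3.1 The scenario barrier program

We recall the result of [1] for comparison only. Its program minimises $\gamma+cK$ over $\gamma,c\ge0$ and piecewise affine functions $B:\mathbb R^n\to[0,M]$ with $\ell$ pieces, where $M\ge1$. The constraints enforce
$$B\le\gamma\text{ on }X_0,\qquad B\ge1\text{ on }X_u,\qquad B(f(x,a,w))+\xi\le B(x)+c, \tag{2}$$
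the last for all $x\in X_s$, all modes $a$ and all samples $w$. With $d=2+\ell(n+1)$ and $\epsilon\in(0,1)$, the parameters satisfy
$$\xi\ge\frac{M\epsilon}{1-\epsilon},\qquad \beta=\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}. \tag{3}$$
The conclusion is $\zeta\ge1-(\gamma+cK)$ with confidence $1-\beta$ [1, Theorems 1–2 and Corollary 1].

### 3.2 Averages of binomial proportions

Throughout, $m=\lfloor N/K\rfloor$. For $s\in[0,1]$ define
$$\Psi(s)=\max\{q\in[s,1]:m\,\mathrm{kl}(s,q)\le L\},$$
and set $\Psi(s)=1$ for $s>1$. The function $\Psi$ is non-decreasing. From its definition and the inequality $\mathrm{kl}(s,q)\ge(q-s)^2/(2q)$ for $q>s$, we get
$$\Psi(0)=1-\beta^{1/m},\qquad \Psi(s)\le s+\sqrt{2sL/m}+2L/m. \tag{4}$$

**Proposition 1** ([11, Theorem 1 and Section 5]). *Let $Z$ be an average of finitely many, possibly dependent, random variables, each distributed as $\mathrm{Bin}(m,q)/m$. Then $\mathbb P\{Z\le s\}\le e^{-m\,\mathrm{kl}(s,q)}$ for $0\le s\le q$.*

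Apply this to the largest possible value $s$ of $Z$ with $\Psi(s)<q$, if there is one. It follows that
$$\mathbb P\{q\le\Psi(Z)\}\ge1-\beta. \tag{5}$$

### 3.3 Dynamic programming

For finite $\mathcal A$, there is a feedback policy $\pi^\star$ with $r^{\pi^\star}(x)\le r^\pi(x)$ for all $x$ and $\pi$ (compare [19]). To see this, let $V_k=1$ on $X_u$, and on $X_s$ let
$$V_K=0,\qquad V_k(x)=\min_a\int V_{k+1}(f(x,a,w))\,P(dw).$$
The process $V_k(x(k))$, stopped on entering $X_u$, is a submartingale under every policy. It is a martingale under the policy that selects the first minimising mode.

## 4 Barrier functions on batches of samples

Split the first $mK$ samples into batches $D_k=(w_{k,1},\dots,w_{k,m})$, $k=0,\dots,K-1$. Write $\hat E_kg=\frac1m\sum_ig(w_{k,i})$.

**Definition 2 (Batch barrier).** Let $B=(B_0,\dots,B_K)$ be non-negative functions on $\mathbb R^n$ with $B_k\ge1$ on $X_u$. Consider the inequalities
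$$\hat E_kB_{k+1}(f(x,a,\cdot))\le B_k(x),\qquad x\in X_s,\quad 0\le k<K. \tag{6}$$
We call $B$ a *robust batch barrier* if (6) holds for all $a\in\mathcal A$. We call it a *batch barrier for the feedback policy $\pi$* if (6) holds for $a=\pi_k(x)$. Its *level* is $\gamma(B)=\sup_{X_0}B_0$.

The conditions are linear in $B$. They contain no tightening and no upper bound on $B$. They may be enforced on any set-valued relaxation that contains $f$. A time-invariant barrier $B$ with constants $\gamma,c\ge0$ corresponds to $B_k=B+(K-k)c$, which has level at most $\gamma+cK$. In particular, every feasible point of (2) gives a robust batch barrier.

Define the *batch risk*
$$\hat r^\pi(x)=m^{-K}\sum_{i_0,\dots,i_{K-1}}h^\pi_x(w_{0,i_0},\dots,w_{K-1,i_{K-1}}).$$

**Lemma 1.** *A robust batch barrier satisfies $\hat r^\pi(x)\le B_0(x)$ for every $x$ and every policy $\pi$. A batch barrier for $\pi$ satisfies this inequality for that policy.*

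*Proof.* Fix the data, and drive (1) by independent uniform draws from $D_0,\dots,D_{K-1}$. By (6), the process $B_k(x(k))$, stopped on entering $X_u$, is a non-negative supermartingale on a finite probability space. Its final value is at least $h_x^\pi$. Taking expectations gives the claim. ∎

For finite $\mathcal A$, Lemma 1 is attained. Let $\mathrm{opt}$ be $\max$ or $\min$. Set $\hat V_k=1$ on $X_u$, and on $X_s$ set
$$\hat V_K=0,\qquad \hat V_k(x)=\operatorname*{opt}_{a\in\mathcal A}\ \hat E_k\hat V_{k+1}(f(x,a,\cdot)). \tag{7}$$
The *greedy policy* selects the first optimal mode. Its batch risk equals $\hat V_0$, and $\hat V$ is a batch barrier for it. For $\mathrm{opt}=\max$, the barrier $\hat V$ is robust. For $\mathrm{opt}=\min$, backward induction gives $\hat V_0\le\hat r^\pi$ for every feedback policy $\pi$.

## 5 A confidence bound for every barrier

**Theorem 1.** *Consider any system (1), with arbitrary $\mathcal A$, $X_0$ and $P$. Each of the following statements holds on an event of probability at least $1-\beta$.*

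*(a) Every robust batch barrier $B$ satisfies*
$$\zeta\ge1-\Psi(\gamma(B)).$$

*(b) Let $\kappa=\prod_{k=0}^{K-1}(1-k/N)^{-1}$. Every $B$ that meets the conditions of a robust batch barrier, with each $\hat E_k$ replaced by the average over all $N$ samples, satisfies*
$$\zeta\ge1-\Psi(\kappa\gamma(B)).$$

*Proof.* (a) Fix $x$ and $\pi$ independently of the data. Reading the second indices modulo $m$, we have
$$\hat r^\pi(x)=m^{-K}\sum_{s\in\{1,\dots,m\}^K}\ \frac1m\sum_{i=1}^m h_x^\pi(w_{0,i+s_0},\dots,w_{K-1,i+s_{K-1}}).$$
For fixed $s$, the $m$ inner terms use disjoint samples. Each inner average is therefore distributed as $\mathrm{Bin}(m,r^\pi(x))/m$. By (5), the event $\{r^\pi(x)\le\Psi(\hat r^\pi(x))\}$ has probability at least $1-\beta$.

Choose deterministic $x_j\in X_0$ and policies $\pi^j$ with $r^{\pi^j}(x_j)\to\overline r$. Let $E_j$ be the corresponding events. By the reverse Fatou lemma, $E=\limsup_jE_j$ has probability at least $1-\beta$. On $E$, Lemma 1 shows that every robust batch barrier satisfies $r^{\pi^j}(x_j)\le\Psi(\gamma(B))$ for infinitely many $j$. Hence $\overline r\le\Psi(\gamma(B))$.

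(b) The proof of Lemma 1 now shows that the average of $h_x^\pi$ over all $N^K$ tuples of samples is at most $B_0(x)$. Exactly $N^K/\kappa$ tuples have distinct indices. The average $U$ of $h_x^\pi$ over these tuples is therefore at most $\kappa B_0(x)$.

Each permutation of the samples defines $m$ consecutive disjoint blocks of length $K$. The mean of $h_x^\pi$ over these blocks is distributed as $\mathrm{Bin}(m,r^\pi(x))/m$, and its average over all permutations is $U$. The argument for (a) thus applies with $U$ in place of $\hat r^\pi(x)$. ∎

The event $E$ does not involve $B$. One may therefore refine the partition, change the barrier class or stop a solver early after seeing the data.

**Remark 1.** Part (b) covers the ordinary sample-average program, for which it gives $\zeta\ge1-\Psi(\kappa(\gamma+cK))$. Taking $X_0=\{x\}$ yields a multi-step counterpart of [2, Theorem 3]. For $N\ge K^2$ we have $\kappa\le1+K^2/N$.

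The factor $\kappa$ cannot be lowered in general. Let the state store a counter and the past noise values, and let it become unsafe at time $K$ exactly when these values are pairwise distinct. For atomless $P$ the risk is $1$. Yet (7), applied with the whole sample, almost surely has level $1/\kappa$, and $\Psi(s)<1$ for $s<1$.

We now compare Theorem 1 with [1] on the same data.

**Corollary 1.** *Let $K$ divide $N$. With probability at least $1-\beta$, the following implication holds. If some non-negative $B$ satisfies (2) with $\gamma,c,\xi\ge0$ and $\gamma+cK<1$, then*
$$\zeta\ge\beta^{K/N}.$$
*Moreover, for every data set and every such solution whose parameters satisfy (3),*
$$1-(\gamma+cK)<\beta^{K/N},\qquad \gamma+cK>K\epsilon\ge(1-\beta)\frac{Kd}{N}. \tag{8}$$

*Proof.* Let $B_k$ be the indicator of $\{B>\gamma+ck\}$. It equals $1$ on $X_u$, and $B_0=0$ on $X_0$. If $x\in X_s$ and $B_k(x)=0$, then (2) gives $B_{k+1}(f(x,a,w))=0$ for all modes and samples. So $(B_k)$ is a robust batch barrier of level $0$. Theorem 1(a) and (4) give the first claim.

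Let $b=\inf_{\mathbb R^n}B$. Since $b\le\gamma<1$, it is also the infimum over $X_s$. By (2), $b+\xi\le B(x)+c$ on $X_s$, so $c\ge\xi>\epsilon$. By (3), $\beta\ge(1-\epsilon)^N$, and hence
$$\beta^{K/N}\ge(1-\epsilon)^K\ge1-K\epsilon>1-(\gamma+cK).$$
Finally, Markov's inequality gives $1-\beta=\mathbb P\{\mathrm{Bin}(N,\epsilon)\ge d\}\le N\epsilon/d$. ∎

The next result, proved in Appendix A.1, applies to every system considered in [1]. A subscript on $\zeta$ indicates the noise law.

**Proposition 2.** *Let $f(x,a,w)=f_0(x)+w$, with $X_s$ and $f_0(X_s)$ bounded. Let $\hat\zeta$ be a function of the samples such that $Q^N\{\hat\zeta>\zeta_Q\}\le\beta$ for every law $Q$ with a density. Then, for every $P$ with a density and every $0<z\le\zeta_P$,*
$$P^N\{\hat\zeta>z\}\le\beta\,(\zeta_P/z)^{N/K}.$$

Thus no valid procedure certifies a fixed level above $\beta^{K/N}$ with probability one. For some systems and laws, the hypothesis of Corollary 1 holds almost surely, for instance when $f_0=0$ and the noise is supported in $X_s$. The value $\beta^{K/N}$ in that corollary is therefore the best possible.

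## 6 Policies that depend on the data

In this section and the next, $\mathcal A$ has $A$ elements and $X_0$ has $J$ elements. We put
$$H=\log(J/\beta)+K\log A.$$

**Definition 3.** A data-dependent feedback policy $\pi$ is *backward adapted* if each $\pi_k(x)$ is a jointly measurable function of $(x,D_k,\dots,D_{K-1})$.

The greedy policies of (7) are backward adapted, as are all deterministic feedback policies. For a data-dependent policy, $r^\pi(x)$ is its risk under fresh noise, so it is itself a random variable.

**Lemma 2.** *Let $m\ge2$ and let $\pi$ be backward adapted. For every $x\in\mathbb R^n$ and $\lambda\in\mathbb R$,*
$$\mathbb E\left[\left(\frac{e^{\lambda\hat r^\pi(x)}}{1+(e^\lambda-1)\,r^\pi(x)}\right)^{m-1}\right]\le A^K.$$

*Proof.* Let $v_k(x)$ and $\hat v_k(x)$ be the true risk and the batch risk of $\pi$ from state $x$ at time $k$. Both equal $1$ on $X_u$. On $X_s$ both vanish at time $K$, and for $k<K$,
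$$v_k(x)=\int v_{k+1}(f(x,\pi_k(x),w))\,P(dw),\qquad \hat v_k(x)=\hat E_k\hat v_{k+1}(f(x,\pi_k(x),\cdot)).$$
By induction, $v_k$ and $\hat v_k$ are jointly measurable functions of $(x,D_k,\dots,D_{K-1})$.

The affine function $\varphi(v)=1+(e^\lambda-1)v$ is positive on $[0,1]$. Define
$$Y_k(x)=\left(\frac{e^{\lambda\hat v_k(x)}}{\varphi(v_k(x))}\right)^{m-1}.$$
We show by backward induction that $\mathbb EY_k(x)\le A^{K-k}$ for every $x$. If $k=K$ or $x\in X_u$, then $Y_k(x)=1$.

Let $k<K$ and $x\in X_s$. Write $y_a(w)=f(x,a,w)$ and
$$g_a(w)=\exp\Big(\lambda\,\tfrac{m-1}{m}\,\hat v_{k+1}(y_a(w))\Big).$$
We bound the term of the selected mode by the sum over all modes. Since $\varphi$ is affine, this gives
$$Y_k(x)\le\sum_{a\in\mathcal A}\frac{\prod_{i=1}^m g_a(w_{k,i})}{\big(\int\varphi(v_{k+1}(y_a))\,dP\big)^{m-1}}. \tag{9}$$

Condition on $D_{k+1},\dots,D_{K-1}$. The denominators and the functions $g_a$ are then fixed, while $D_k$ still consists of independent draws from $P$. The numerator for mode $a$ thus has conditional mean $(\int g_a\,dP)^m$. By the definition of $Y_{k+1}$,
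$$g_a=Y_{k+1}(y_a)^{1/m}\,\varphi(v_{k+1}(y_a))^{(m-1)/m}.$$
Hölder's inequality with exponents $m$ and $m/(m-1)$ gives
$$\Big(\int g_a\,dP\Big)^m\le\int Y_{k+1}(y_a)\,dP\ \cdot\Big(\int\varphi(v_{k+1}(y_a))\,dP\Big)^{m-1}.$$
The last factor cancels the denominator in (9). By Tonelli's theorem and the induction hypothesis,
$$\mathbb EY_k(x)\le\sum_{a}\int\mathbb EY_{k+1}(y_a(w))\,P(dw)\le A\cdot A^{K-k-1}.$$
The case $k=0$ is the claim. ∎

**Theorem 2.** *Let $\mathcal A$ and $X_0$ be finite, let $m\ge2$, and let $\pi$ be backward adapted. Fix $\lambda\in(0,1]$. Each of the following statements holds with probability at least $1-\beta$.*

*(a) Every batch barrier $B$ for $\pi$ satisfies*
$$r(\pi)\le(1+\lambda)\Big(\gamma(B)+\frac{H}{\lambda(m-1)}\Big). \tag{10}$$

*(b) For all $x\in X_0$,*
$$\hat r^\pi(x)\le(1+\lambda)\,r^\pi(x)+\frac{H}{\lambda(m-1)}.$$

*Proof.* Fix $\mu\in\{-\lambda,\lambda\}$. Apply Lemma 2 with parameter $\mu$, then Markov's inequality and a union bound over $X_0$. With probability at least $1-\beta$, all $x\in X_0$ satisfy
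$$\mu\,\hat r^\pi(x)-\log\big(1+(e^\mu-1)r^\pi(x)\big)\le\frac{H}{m-1}.$$
Since $\log(1+y)\le y$, this implies
$$\mu\,\hat r^\pi(x)-(e^\mu-1)\,r^\pi(x)\le\frac H{m-1}.$$
For (a), take $\mu=-\lambda$, and use $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ and Lemma 1. For (b), take $\mu=\lambda$, and use $e^\lambda-1\le\lambda(1+\lambda)$. ∎

**Remark 2.** Backward adaptedness cannot be dropped. Let $x(k+1)=a(k)+\eta(k)$ with $\mathcal A=\{0,2\}$, $X_s=[0,1]$, $K=2$ and noise uniform on $[0,1]$. Let $\pi_0=0$, and let $\pi_1(x)=0$ exactly when $x$ belongs to $D_0$. This policy has batch risk $0$ and true risk $1$.

## 7 Sample complexity of verification and synthesis

**Theorem 3.** *Let $K\ge2$, $J\ge1$ and $A\ge1$ be integers. Let $p\in(0,1/4]$, $\delta\in(0,1]$ and $\beta\in(0,1/8]$.*

*(a) For every system (1) with $J$ initial states and $A$ modes, batch barriers solve both tasks of Problem 1 whenever*
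$$N\ge\frac{26\,KH}{\delta^2p}.$$

*(b) There is a system with $J$ initial states and $A$ modes on which any procedure for either task requires*
$$N\ge\frac{KH}{4096\,\delta^2p}.$$
*This system is scalar, of the form $x(k+1)=f_{a(k)}(x(k))+\eta(k)$ with Lipschitz piecewise affine maps $f_a$. Its safe set is a compact interval. The bound holds even if the noise is known to have a density.*

*Proof of (a).* Put $\lambda=\delta/5$ and $y=H/(\delta^2p)$. Since $y\ge2$, we have $m-1\ge26y-2\ge25y$. Therefore
$$\frac Lm\le\frac H{m-1}\le\lambda^2p. \tag{11}$$

For verification, compute $\hat V$ from (7) with $\mathrm{opt}=\max$, and accept if $\Psi(\gamma(\hat V))\le(1+\delta)p$. By Theorem 1(a), a wrong acceptance has probability at most $\beta$.

Suppose that $\overline r\le p$. Every realisation of the greedy policy then has true risk at most $p$ on $X_0$. By Theorem 2(b) and (11), $\gamma(\hat V)\le(1+2\lambda)p$ with probability at least $1-\beta$. On this event, (4), (11) and $\lambda\le1/5$ give
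$$\Psi(\gamma(\hat V))\le\big(1+2\lambda+\sqrt{2.8}\,\lambda+2\lambda^2\big)p\le(1+5\lambda)p,$$
so the procedure accepts.

For synthesis, use $\mathrm{opt}=\min$. Accept, and return the greedy policy, if the right side of (10) with $B=\hat V$ is at most $(1+\delta)p$. By Theorem 2(a), a wrong acceptance has probability at most $\beta$.

Suppose that $\underline r\le p$, and apply Theorem 2(b) to the policy $\pi^\star$ of Section 3.3. With probability at least $1-\beta$, we have $\hat V_0\le\hat r^{\pi^\star}\le(1+2\lambda)p$ on $X_0$. The right side of (10) is then at most
$$(1+\lambda)(1+3\lambda)p\le(1+5\lambda)p,$$
so the procedure accepts. ∎

Part (b) is proved in Appendix A.2. In the hard system, the initial state or the first half of the mode sequence selects one of many possible failure causes. The second half of the horizon exposes the system to that cause.

In verification, the terms $\log J$ and $K\log A$ are needed only for tightness. The bound of Theorem 1 is valid without them.

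## 8 Barriers on a partition

Evaluating (7) at one state takes up to about $(Am)^K$ steps. We now replace it by a recursion on cells, in the spirit of [8]. This also handles infinite initial sets.

Assume that $X_s$ is compact, $\mathcal A$ is finite, and $f(\cdot,a,w)$ is $\Lambda$-Lipschitz for all $a$ and $w$. Fix a partition of $X_s$ into non-empty cells $Q_1,\dots,Q_\ell$ of diameter at most $\tau$, and let $Q_0=X_u$. Choose $z_i\in Q_i$, with $z_i\in X_0$ whenever $Q_i$ meets $X_0$. Define the successor sets
$$\mathcal S(i,a,w)=\{j\ge0:\operatorname{dist}(f(z_i,a,w),Q_j)\le\Lambda\tau\}.$$
Set $\theta_{k,0}=1$, and for $i\ge1$ set
$$\theta_{K,i}=0,\qquad \theta_{k,i}=\operatorname*{opt}_{a\in\mathcal A}\ \hat E_k\Big[\max_{j\in\mathcal S(i,a,\cdot)}\theta_{k+1,j}\Big]. \tag{12}$$
The whole recursion uses at most $N\ell A$ successor sets. For $\rho\ge0$, let $X_s^\rho=\{x:\operatorname{dist}(x,X_u)>\rho\}$, and let $\hat V^\rho$ be the solution of (7) for this smaller safe set.

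**Proposition 3.** *Let $B_k=\theta_{k,i}$ on $Q_i$. For $\mathrm{opt}=\max$, this is a robust batch barrier. For $\mathrm{opt}=\min$, it is a batch barrier for a backward adapted policy. In both cases,*
$$\theta_{0,i}\le\hat V_0^\rho(z_i)\quad(i\ge1),\qquad\text{where }\rho=(\Lambda+1)\tau\sum_{k=0}^{K-1}\Lambda^k.$$

The proof is in Appendix A.3.

**Corollary 2.** *In this setting, let $J$ be the number of cells that meet $X_0$. Let the parameters and $N$ be as in Theorem 3(a). Suppose that the worst-case risk $\overline r$ for the safe set $X_s^\rho$ is at most $p$. Then, with probability at least $1-\beta$, the robust barrier of Proposition 3 satisfies $\Psi(\gamma(B))\le(1+\delta)p$.*

*Proof.* By Proposition 3, $\gamma(B)$ is at most the maximum of $\hat V_0^\rho$ over the $J$ points $z_i\in X_0$. Apply the verification argument of Theorem 3(a) to these points and the safe set $X_s^\rho$. ∎

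The number of cells thus enters logarithmically, whereas in (8) it enters linearly. For expanding dynamics, a fixed margin requires $\tau$ of order $\Lambda^{-K}$, so $\log J$ can be of order $nK\log\Lambda$.

**Remark 3.** Synthesis extends to compact $X_0$ in a similar way. Solve the problem for a finite $\tau$-net of $X_0$ and the safe set $X_s^\rho$, with $\rho=\tau\max(1,\Lambda)^K$. Simulate a copy of the system from the nearest net point, feed it the observed noise, and apply its modes to the real system. The two trajectories stay within distance $\rho$, so the certificate transfers. This requires past noise values to be observable, as they are for additive noise and full state measurements.

## 9 Examples

Both comparisons below are analytical.

**Sample size.** The largest benchmark in [1] has $n=3$, $\ell=1000$, $K=10$ and $\beta=10^{-9}$, so $d=4002$. By (8), the guarantee of [1] needs more than $4\times10^6$ samples to reach $\zeta\ge0.99$. Corollary 1 reaches this level with $N=20{,}620$, provided that (2) has a solution with $\gamma+cK<1$. Any solution on the larger data set is also a solution on its first $20{,}620$ samples.

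We compare with the theorem of [1] rather than its Table 1. For the value $\epsilon=0.005$ quoted there and $K=10$, inequality (8) caps the guarantee at $0.95$, which is below some of the tabulated values.

**A safe system that the scenario program misses.** Let $x(k+1)=x(k)+\eta(k)$, with noise uniform on $[-1,1]$, $X_0=\{0\}$ and $X_s=[-K/2,K/2]$. Hoeffding's maximal inequality [11] gives $\overline r\le2e^{-K/8}$.

If some sample $w$ has $|w|>1/2$, repeating it leads out of $X_s$ within $K$ steps. Iterating (2) along this trajectory forces $\gamma+cK\ge1$. Whatever the barrier class, the scenario program is therefore informative with probability at most $2^{-N}$. In contrast, Theorem 3(a) certifies $\zeta\ge1-2p$ with probability at least $1-\beta$ from $\lceil26KL/p\rceil$ samples, whenever $2e^{-K/8}\le p\le1/4$ and $\beta\le1/8$.

## 10 Conclusion

The complexity of the barrier class need not enter a data-driven safety guarantee. For finitely many modes and initial states, barriers fitted to separate batches attain the minimax sample complexity of verification and synthesis in the range of Theorem 3.

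The results have limits. The dynamics must be known, the noise samples must be independent, and the initial set must be fixed in advance. Unlike scenario theory, our argument certifies the safety probability without showing that the fitted function is a barrier for the true law. Exact computation is exponential in the horizon, and computation on a partition is exponential in the dimension. Finally, the hard systems of Theorem 3(b) have very many affine pieces. Which structural assumptions restore a linear dependence on the horizon for several modes remains open.

## A Proofs of auxiliary results

### A.1 Proof of Proposition 2

Let $G$ be a law with a density, supported so far from the origin that $f_0(x)+w\in X_u$ for all $x\in X_s$ and all $w$ in its support. Choose $q\in[0,1)$ with $(1-q)^K=z/\zeta_P$, and let $Q=(1-q)P+qG$.

A trajectory under $Q$ can be safe only if none of its $K$ noise values is drawn from $G$. Conditional on this event, it has the law of a trajectory under $P$. Hence $\zeta_Q=(1-q)^K\zeta_P=z$. Since $Q^N\ge(1-q)^NP^N$ as measures,
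$$\beta\ge Q^N\{\hat\zeta>z\}\ge(z/\zeta_P)^{N/K}\,P^N\{\hat\zeta>z\}.\qquad∎$$

### A.2 Proof of Theorem 3(b)

Put $t=\lfloor K/2\rfloor$, $T=K-t$ and $R=\max\{J,A^t\}$. Then $t\ge K/3$ and $T\ge K/2$. Since $\max\{u,v/3\}\ge(u+v)/4$,
$$\log(R/\beta)\ge H/4. \tag{13}$$

**The system.** A *memory state* is a triple $(k,j,\sigma)$. Here $0\le k\le K$ is the time, $1\le j\le J$ labels the initial state, and $\sigma$ lists the first $\min(k,t)$ modes. For $k<K$, each mode determines a successor memory state. For $k\ge t$, a memory state has an *index* in $\{1,\dots,R\}$. If $R=J$, the index is $j$. Otherwise it is the position of $\sigma$ in a fixed enumeration of $\mathcal A^t$.

Number the memory states $1,\dots,S$. Let $X_s=[0,S+1]$, and let $X_0$ consist of the numbers of the $J$ memory states with $k=0$. Choose disjoint closed intervals $I_b\subset(0,1)$ of positive length, one for each bit vector $b\in\{0,1\}^R$.

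We prescribe $f_a$ on finitely many disjoint compact sets.

- At a point of $X_0$, its value is the number of the successor under $a$.
- On $s+I_b$, where memory state $s$ has time $1\le k<K$, its value is $S+2$ if $k\ge t$ and $b_i=1$ for the index $i$ of $s$. Otherwise its value is the number of the successor under $a$.

Interpolate linearly between these sets, and extend by constants. Each $f_a$ is then Lipschitz and piecewise affine.

Consider noise laws that draw independent bits $b_i\sim\mathrm{Bernoulli}(q_i)$ and then a uniform point of $I_b$. These laws have densities. Until failure, the state $x(k)$ with $k\ge1$ is the number of the current memory state plus $\eta(k-1)$. The system fails exactly when the bit selected by the index equals $1$ in one of the $T$ noise values $\eta(t-1),\dots,\eta(K-2)$.

Under any policy, the index is determined by $x(0),\eta(0),\dots,\eta(t-2)$, so it is independent of those $T$ values. Conditional on index $i$, the risk is therefore $1-(1-q_i)^T$. Each index is attained by some initial state and open-loop mode sequence.

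**Two bit probabilities.** Let $g(y)=1-(1-y)^{1/T}$, and put
$$q_-=g(p),\qquad q_+=g((1+2\delta)p).$$
These give risks $p$ and $(1+2\delta)p\le3/4$, respectively. On $[0,3/4]$ we have $y/T\le g(y)\le y$ and $g'(y)\le4/T$. Hence $q_+-q_-\le8\delta p/T$, and $q(1-q)\ge p/(4T)$ for $q\in\{q_-,q_+\}$. For either choice of $q$,
$$\chi:=\frac{(q_+-q_-)^2}{q(1-q)}\le\frac{256\,\delta^2p}{T}\le\frac{512\,\delta^2p}{K}. \tag{14}$$

**Reduction to testing.** Let $P_0$ give all bits the same probability $q\in\{q_-,q_+\}$. For $1\le i\le R$, let $P_i$ switch bit $i$ to the other value. Given a procedure that solves the task, we choose $q$ and an event $E$ as follows.

- For verification, and for synthesis with $R=J$, take $q=q_-$ and let $E$ be the event of declining. The relevant risk, $\overline r$ or $\underline r$, is $p$ under $P_0$ and $(1+2\delta)p$ under each $P_i$.
- For synthesis with $R>J$, take $q=q_+$ and let $E$ be the event of accepting. Under $P_0$ every policy has risk $(1+2\delta)p$, whereas $\underline r=p$ under each $P_i$.

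In both cases, $P_0^N(E)\le\beta$ and $P_i^N(E)\ge1-\beta$ for all $i\ge1$. Internal randomness of the procedure can be included as an independent coordinate without changing what follows.

The likelihood ratio $\mathcal L_i=dP_i^N/dP_0^N$ depends only on bit $i$ of each sample. Under $P_0^N$, these ratios are therefore independent, with mean $1$ and variance $(1+\chi)^N-1$. Their average $\overline{\mathcal L}$ has variance at most $e^{N\chi}/R$. By the Cauchy–Schwarz inequality,
$$\frac34\le1-2\beta\le\mathbb E_{P_0^N}\big[(\overline{\mathcal L}-1)\mathbf 1_E\big]\le\sqrt{\beta\,e^{N\chi}/R}.$$
Since $R/\beta\ge8$, it follows that
$$N\chi\ge\log(R/\beta)-\log(16/9)\ge\tfrac12\log(R/\beta).$$
Together with (13) and (14), this gives $N\ge KH/(4096\,\delta^2p)$. ∎

### A.3 Proof of Proposition 3

If $x\in Q_i$ with $i\ge1$, then $|f(x,a,w)-f(z_i,a,w)|\le\Lambda\tau$. The index of the cell containing $f(x,a,w)$ therefore lies in $\mathcal S(i,a,w)$. So (12) implies (6) for all modes when $\mathrm{opt}=\max$, and for the first minimising mode when $\mathrm{opt}=\min$. That mode is a measurable function of $i$ and $D_k,\dots,D_{K-1}$, so it defines a backward adapted policy.

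Let $e_0=0$ and $e_{k+1}=\Lambda e_k+(\Lambda+1)\tau$. This sequence is non-decreasing, and $e_K=\rho$. We prove by backward induction that
$$\theta_{k,i}\le\hat V_k^\rho(x)\qquad\text{whenever }i\ge1\text{ and }|x-z_i|\le e_k.$$
For $k=K$, the left side is $0$. For $x\notin X_s^\rho$, the right side is $1$, and $\theta_{k,i}\le1$.

In the remaining case, fix $a$, $w$ and $j\in\mathcal S(i,a,w)$, and put $y=f(x,a,w)$. Then $\operatorname{dist}(y,Q_j)\le\Lambda e_k+\Lambda\tau$.

- If $j\ge1$, then $|y-z_j|\le e_{k+1}$. The induction hypothesis gives $\theta_{k+1,j}\le\hat V_{k+1}^\rho(y)$.
- If $j=0$, then $\operatorname{dist}(y,X_u)\le\rho$. Hence $\hat V_{k+1}^\rho(y)=1=\theta_{k+1,0}$.

Take the maximum over $j$, average over $w\in D_k$, and optimise over $a$. This completes the induction. The case $k=0$, $x=z_i$ is the claim. ∎
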